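# Single-shot quantum classification in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-shot quantum classifier returns its label almost deterministically from one run. The known depth bound for this property comes from distinguishing pairs of inputs, and it does not grow with the number of features. We ask how deterministic a circuit with $L$ data re-uploading layers can be when its decision depends on all $d$ features. For the perceptron $\operatorname{sign}\sum_i\cos x_i$ with margin $\xi$, we show that the optimal error is $\exp(-\Theta(L\xi(\xi/d)^{1/L}))$ up to constant prefactors, with absolute constants throughout. The smallest resolvable margin is therefore of order $d^{1/(L+1)}/L$, and each layer lowers the exponent of the dimension. On uniform data, a classifier with one layer is single-shot only if it is nearly constant, whereas two layers suffice for vanishing error. Finally, a fixed additive score can be thresholded with vanishing error exactly when its frequencies are at most $L/2$, half of the spectrum available to expectation values.

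---

A quantum classifier is usually run many times to obtain one prediction. Recio-Armengol, Eisert and Meyer [1] formalized when one run is enough. They proved that the embedding circuit must then be deep enough to separate inputs with different labels, and they asked for explicit circuits that enforce this *single-shot* property.

Their bound becomes easy to meet in high dimension, because small changes in many features add up to a large distance. A classifier, however, does not know which two inputs it has to tell apart. Each feature contributes its own measurement noise, and reading $d$ features separately blurs their sum by about $\sqrt d$. It is thus unclear whether many features help or hinder, and whether a few layers can do anything against this noise.

In this work, we settle the question for a perceptron, with matching bounds in the depth, dimension, margin and error. One layer is limited to the margin $\sqrt d$, two layers reach $d^{1/3}$, and three reach $d^{1/4}$. We then determine which additive decision rules become single-shot on data that have no margin at all.

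Data re-uploading was introduced in Ref. [2], and its Fourier spectrum was described in Ref. [3]. Single-shot models have been trained numerically [4, 5]. The construction closest to ours is that of Oshio, Wada and Yamamoto [6]. They convert amplitudes into phases, as in Ref. [7], and add these phases coherently. With $P$ copies of one unknown amplitude they reach precision $\epsilon$ at depth $O(1/(\epsilon P)+\log P)$, and they prove a lower bound $\Omega(1/(\epsilon P))$. We also add phases coherently, but we treat independent unknowns and obtain the optimum at every depth, including constant depth. Sensor networks reach Heisenberg scaling for nonlinear functions in the limit of long interrogation times [8]. Tight bounds are also known for algorithms that measure everything after a bounded number of queries [9]. Our circuits instead keep coherence across features while using each feature only a few times.

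We fix the model in Section I and introduce two tools in Section II. Section III gives the optimal error of the perceptron, Section IV treats uniform data, and Section V concludes. The longer proofs are in the appendices.

## I. Layered quantum classifiers

The data are angles $\boldsymbol x\in(\mathbb R/2\pi\mathbb Z)^d$. A *data gate* has the form $e^{ix_iG}$ for a projector $G$. Up to fixed unitaries, an ancilla and a global phase, this is a single-qubit rotation by $x_i$. Its spectral spread is $\Delta=1$ in the notation of Ref. [1].

An *$L$-layer classifier* consists of $L$ layers followed by a measurement. Each layer contains one data gate per feature and arbitrary fixed unitaries. The width is unrestricted, so by dilation our lower bounds also cover intermediate measurements and data-independent noise. We take the final state $\psi(\boldsymbol x)$ to be pure and, in the lower bounds, the measurement to be projective. The state has frequencies $0,\dots,L$ in each variable, so outcome probabilities are trigonometric polynomials of degree at most $L$ in each variable [3].

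Let $\hat f(\boldsymbol x)$ be the random label and $p_y(\boldsymbol x)$ the probability that it equals $y$. Following Ref. [1], a classifier is *agnostically $\bar\delta$-single-shot* on a domain if $\max_y p_y(\boldsymbol x)\ge1-\bar\delta$ throughout that domain. It is *Bayesian $\delta$-single-shot* if $\mathbb E_{\boldsymbol x}\max_yp_y(\boldsymbol x)\ge1-\delta$.

Our basic task is to output the sign of the score

$$S(\boldsymbol x)=\sum_{i=1}^d\cos x_i .$$

**Definition 1** (Optimal single-shot error). *For a margin $\xi>0$, let*

$$\delta^*(d,L,\xi)=\inf_{L\text{-layer classifiers}}\ \sup_{|S(\boldsymbol x)|\ge\xi}\mathbb P[\hat f(\boldsymbol x)\ne\operatorname{sign}S(\boldsymbol x)].$$

When it is below $1/2$, this is the best agnostic single-shot error among classifiers whose majority label is correct.

There are two baselines. The continuity bound of Ref. [1], applied to inputs with all cosines equal to $\pm\xi/d$, gives $L\xi\ge\frac2\pi(1-2\delta^*)$. Measuring each feature $L$ times and applying Hoeffding's inequality gives $\delta^*\le e^{-L\xi^2/2d}$. At fixed error, the critical margin thus lies between the orders $1/L$ and $\sqrt{d/L}$.

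## II. Gram matrices and signal processing

We would like each feature to multiply the state $|t\rangle$ of a common pointer register by $e^{it\cos x_i}$. A Fourier measurement of the pointer would then reveal $S$. Truncating this phase to the frequencies $|n|\le L/2$ causes an error of order $t^{\lfloor L/2\rfloor+1}$. For two layers, adding up $d$ such errors gives no gain over shot noise.

The pointer, however, sees only the *overlaps* between the states of the other registers. We therefore design these overlaps directly. We use the matrix Fejér–Riesz theorem [10]: a $J\times J$ matrix trigonometric polynomial $K(x)$ of degree at most $N$ that is positive semidefinite for all real $x$ factors as $\Phi(x)^\dagger\Phi(x)$, where $\Phi(x)=\sum_{n=0}^N\Phi_ne^{inx}$ is $J\times J$. We combine it with the standard degree reduction of quantum signal processing [11].

**Lemma 2** (Realizing a Gram matrix). *If such a matrix $K$ has unit diagonal, a circuit with $N$ data gates maps $|j\rangle|0\rangle$ to $|j\rangle|\phi_j(x)\rangle$, where $\langle\phi_j(x)|\phi_l(x)\rangle=K_{jl}(x)$. All its gates are diagonal in $j$.*

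*Proof.* Let $\phi_j$ be the columns of $\Phi$. If $\phi=\sum_{n\le N}a_ne^{inx}$ has unit norm for all $x$ and $N\ge1$, the top coefficient of $\|\phi\|^2$ gives $\langle a_0|a_N\rangle=0$. Let $Q$ project onto the span of $a_N$. Then $e^{-ixQ}\phi$ has frequencies $0,\dots,N-1$. By induction, $\phi_j=e^{ixQ_{j,1}}\cdots e^{ixQ_{j,N}}b_j$ for constant unit vectors $b_j$. Prepare $b_j$ controlled on $j$, and use the generators $\sum_j|j\rangle\langle j|\otimes Q_{j,n}$. ∎

The ideal overlap is $e^{i(t-s)u}$ with $u=\cos x$. Its Taylor polynomial in $u$ has the degree we need but is not positive semidefinite. A small correction that is independent of $u$ repairs this.

**Lemma 3** (Positive Taylor kernel). *Let $k\ge2$ be an integer, $\epsilon>0$ and $0\le w\le k/(12\epsilon)$. For $u\in[-w,w]$ there are Hilbert space vectors $\chi_t(u)$, analytic in $t$ for $|t|<4\epsilon$, with the following properties.*

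1. *For $s,t\in[-\epsilon,\epsilon]$, the kernel $K_{st}(u)=e^{i(t-s)u}\langle\chi_s(u)|\chi_t(u)\rangle$ is a polynomial in $u$ of degree less than $k$, and $K_{tt}=1$.*
2. *For complex $|t|\le2\epsilon$, we have $\|\chi_t(u)\|^2\le1+(100\epsilon w/k)^k$.*

*Proof.* Put $R=4\epsilon$, $v(t)=((t/R)^a)_{a\ge0}\in\ell^2$ and $\eta=\sum_{l\ge k}(2Rw)^l/l!$. Define the Hermitian matrix

$$B_{ab}=\frac{(-iRu)^a(iRu)^b}{a!\,b!}\quad\text{for }a+b\ge k,\qquad B_{ab}=0\quad\text{otherwise}.$$

Then $\|B\|\le\sum_{a,b}|B_{ab}|\le\eta$. For real $s$ and $t$, the binomial theorem gives

$$\langle v(s)|B|v(t)\rangle=\sum_{l\ge k}\frac{(i(t-s)u)^l}{l!}.$$

Set

$$\chi_t=\frac{1\oplus e^{-itu}(\eta-B)^{1/2}v(t)}{\nu(t)},\qquad\nu(t)=\Big(1+\frac{\eta}{1-t^2/R^2}\Big)^{1/2}.$$

For $|t|<R$ the real part of $1/(1-t^2/R^2)$ is positive, so $\nu$ is analytic and $|\nu|\ge1$. The Taylor remainder cancels in the overlap, leaving

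$$K_{st}(u)=\frac1{\nu(s)\nu(t)}\left[\sum_{l<k}\frac{(i(t-s)u)^l}{l!}+\frac{\eta}{1-st/R^2}\right].$$

This proves the first property. For $|t|\le2\epsilon$ we have $\|v(t)\|^2\le4/3$, and hence $\|\chi_t\|^2\le1+\frac83\eta e^{4\epsilon w}$. Now use $\eta\le(8e\epsilon w/k)^ke^{8\epsilon w}$, $e^{12\epsilon w}\le e^k$ and $\frac83(8e^2)^k\le100^k$. ∎

## III. Ultimate limits of a single-shot perceptron

Our main result closes the gap between the two baselines.

**Theorem 4** (Optimal single-shot error). *There are absolute constants $c,C>0$ such that, for all integers $d,L\ge1$ and all $0<\xi\le d/2$,*

$$c\,e^{-C\Gamma}\le\delta^*(d,L,\xi)\le C\,e^{-c\Gamma},\qquad\Gamma=L\xi\left(\frac\xi d\right)^{1/L}.$$

For any error $\delta$ below an absolute constant, the critical margin is therefore

$$\xi=\Theta\!\left(\frac{d^{1/(L+1)}}{L}\Big(\ln\frac1\delta\Big)^{L/(L+1)}\right),$$

as long as this is at most $d/2$. At fixed small error, a constant margin needs $\Theta(\log d/\log\log d)$ layers. The dimension-free scaling $1/L$ of Ref. [1] is attained exactly when $L=\Omega(\log d)$.

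The exponent has a geometric meaning. If the score is $\xi$, the vector $(\cos x_i)_i$ has distance $\gamma=\xi/d^{1/(L+1)}$ from the decision hyperplane in the $\ell_{1+1/L}$ norm, and $\Gamma=L\gamma^{1+1/L}$. Depth thus interpolates between the Euclidean geometry of shot noise and the $\ell_1$ geometry of the continuity bound.

### Achievability

The upper bound is a special case of a result for all additive scores, proved in Appendix A.

**Theorem 5** (Single-shot additive classifiers). *Let $S=\sum_ig_i(x_i)$, where the $g_i$ are real trigonometric polynomials of degree at most $r$ with $|g_i|\le w_i$. For integers $k\ge2$, $n\ge1$ and any $0<\lambda\le8/\|w\|_\infty$, there is a classifier with $(k-1)r$ layers such that, whenever $S(\boldsymbol x)\ne0$,*

$$\mathbb P[\hat f(\boldsymbol x)\ne\operatorname{sign}S(\boldsymbol x)]\le e^{(\lambda\|w\|_k)^k}\left(\frac{2600\,n}{\lambda k|S(\boldsymbol x)|}\right)^{2n}.$$

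*Proof of the upper bound in Theorem 4.* Take $r=w_i=1$, $k=L+1$, $\lambda=(\xi/d)^{1/L}/7200$ and $n=\lfloor\lambda k\xi/(2600e)\rfloor$. Then $d\lambda^k\le\lambda\xi/7200$, so the error is at most

$$e^{d\lambda^k-2n}\le\exp\Big(2-\frac{\lambda k\xi}{3600}+\frac{\lambda\xi}{7200}\Big)\le\exp\Big(2-\frac{\Gamma}{7200^2}\Big).$$

If $n=0$, the last bound exceeds one and holds trivially. ∎

This circuit uses $O(d\log(2dL))$ qubits.

### The converse

The lower bound is proved in Appendix B by the polynomial method [12]. After symmetrization, the acceptance probability has degree at most $L$ in each $\cos x_i$, so its $(L+1)$-th difference in any one feature vanishes. We average over inputs of a given score in such a way that changing one feature is almost indistinguishable from changing the score. This produces a function of the score whose $(L+1)$-th difference is of order $1/d$ at fixed $L$. Such a function needs a distance of order $d^{1/(L+1)}$ to rise from near zero to near one.

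### General weights

For $S=\sum_iw_i\cos(x_i-b_i)$ with $w_1\ge\dots\ge w_d>0$, take $k=L+1$, $n=1$ and $\lambda=1/\|w\|_k$ in Theorem 5. A margin $O(\|w\|_{L+1}/L)$ then suffices at any fixed error.

Conversely, restrict the first $j$ summands to $[-w_j,w_j]$ and set the others to zero. Appendix B uses only the degree and the boundedness of the acceptance probability, so a small constant error requires a margin $\Omega(w_jj^{1/(L+1)}/L)$. Maximizing over $j$ matches the upper bound within a factor $O((1+\ln d)^{1/(L+1)})$.

## IV. Single-shot classification without a margin

We now take $\boldsymbol x$ uniform on the torus, so that data come arbitrarily close to the decision boundary.

### One upload is never enough

The first result holds for every decision rule and any number of labels. It allows larger generators, and arbitrary processing between the uploads of different features.

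**Theorem 6** (Dimension-free limit of a single upload). *Suppose each feature enters once, through $e^{ix_iG_i}$, where $G_i$ has spectrum in $\{0,\dots,\Delta\}$. Put $\bar p_y=\mathbb E\,p_y(\boldsymbol x)$. If the classifier is Bayesian $\delta$-single-shot on uniform data, then*

$$\delta\ge\sin^2\!\Big(\frac{\pi}{2\Delta+4}\Big)\Big(1-\sum_y\bar p_y^2\Big).$$

The proof is in Appendix C. In particular, every one-layer classifier with two equally likely outputs has $\delta\ge1/8$, in every dimension. The theorem also covers a majority vote over $\Delta$ runs of a one-layer circuit, since the runs can be executed side by side.

### Half of the spectrum

With two layers the obstruction disappears. For additive scores we can say exactly when this happens.

**Theorem 7** (Single-shot spectrum). *Fix $L$ and a bounded measurable real function $g$ on the circle with mean zero and variance one. Let $e_d$ be the infimum, over $L$-layer classifiers, of the probability that one shot differs from $\operatorname{sign}\sum_{i=1}^dg(x_i)$ on uniform data.*

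1. *If $g$ agrees almost everywhere with a trigonometric polynomial of degree $r\le L/2$, then $e_d=O(d^{1/k-1/2})$, where $k=\lfloor L/r\rfloor+1\ge3$.*
2. *Otherwise, $\liminf_{d\to\infty}e_d>0$.*

The proof is in Appendix D. For the perceptron, two layers give a Bayesian single-shot error $O(d^{-1/6})$ with asymptotically balanced outputs. By Theorem 6, no fixed number of shots of a one-layer circuit achieves this.

For $g$ of degree $r$, already $r$ layers make the *majority* label correct. Pick a random $i$ and output $+1$ with probability $(1+g(x_i)/\|g\|_\infty)/2$, which Lemma 2 implements with a qubit pointer. By Theorem 7, obtaining the same label from one shot takes exactly twice as many layers.

## V. Conclusion

We determined how depth, dimension and margin jointly limit a single-shot perceptron. The obstacle is the accumulation of noise over features, which pairwise distinguishability does not detect. Each layer cancels one more order of this noise, and no circuit does better. On uniform data, this separates one layer from two and restricts single-shot additive scores to half of the Fourier spectrum.

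Our constants are far from optimized. The circuits are noiseless and constructed by hand, and we make no claim about training them. We have also not shown that the rate in Theorem 7 is optimal for uniform data. It would be interesting to know how much gate noise the improved exponents tolerate, and whether the restriction to half of the spectrum extends to scores with interactions between features.

## Appendix A: Proof of Theorem 5

Throughout the appendices, $\nabla_hq(t)=q(t+h)-q(t)$ and $\nabla=\nabla_1$.

**The circuit.** Put $\epsilon=\lambda k/100$, so that $\epsilon w_i\le k/12$, and put $h=\pi/(2\|w\|_1)$. Let $\alpha(t)=(1-t^2/\epsilon^2)^n$ on $[-\epsilon,\epsilon]$ and $\alpha(t)=0$ elsewhere. The pointer has basis states $|j\rangle$ for the $J$ integers with $|jh|\le\epsilon$. It starts in $Z^{-1/2}\sum_j\alpha(jh)|j\rangle$, where $Z$ normalizes the state. At least a third of these integers satisfy $|jh|\le\epsilon/2$, so

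$$Z\ge(J/3)(3/4)^{2n}.$$

For feature $i$, apply Lemma 3 with $w=w_i$. The matrix with entries $K_{jh,lh}(g_i(x_i))$ is a Gram matrix with unit diagonal and trigonometric degree at most $(k-1)r$. Realize it on a separate ancilla using Lemma 2. Gates belonging to different features commute, so all features share the same $(k-1)r$ layers.

Finally, measure the pointer with the POVM $|\theta\rangle\langle\theta|\,d\theta/2\pi$, where $|\theta\rangle=\sum_je^{ij\theta}|j\rangle$ and $\theta\in(-\pi,\pi]$. Output the sign of $\theta$.

**The error.** Fix $\boldsymbol x$ and put $A(t)=\alpha(t)\bigotimes_i\chi_t(g_i(x_i))$, extended by zero outside $[-\epsilon,\epsilon]$. The reduced pointer state depends only on the product of the kernels. It therefore equals that of $Z^{-1/2}\sum_je^{ijhS}|j\rangle\otimes A(jh)$, and $\theta$ has density

$$\frac1{2\pi Z}\Big\|\sum_je^{ij(hS-\theta)}A(jh)\Big\|^2.$$

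By Parseval's identity,

$$\mathbb E\,|e^{i(hS-\theta)}-1|^{2n}=\frac1Z\sum_{j\in\mathbb Z}\|\nabla_h^nA(jh)\|^2.$$

Let $M^2=e^{(\lambda\|w\|_k)^k}$. By Lemma 3, the analytic continuation of $A$ from $(-\epsilon,\epsilon)$ has norm at most $5^nM$ on $|t|\le2\epsilon$. Cauchy's estimate gives $\|A^{(n)}(t)\|\le(5n/\epsilon)^nM$ on $(-\epsilon,\epsilon)$. Since $A$ vanishes to order $n$ at both endpoints, its extension by zero has a Lipschitz $(n-1)$-th derivative. Hence $\|\nabla_h^nA\|\le(5nh/\epsilon)^nM$ everywhere. At most $J+n\le(n+1)J$ terms of the sum are nonzero.

As $h|S|\le\pi/2$, a wrong label implies $|e^{i(hS-\theta)}-1|\ge2h|S|/\pi$. Markov's inequality bounds the error by

$$3(n+1)M^2\Big(\frac{10\pi n}{3\epsilon|S|}\Big)^{2n}\le M^2\Big(\frac{26n}{\epsilon|S|}\Big)^{2n},$$

where we used $3(n+1)\le6^n$. Substituting the value of $\epsilon$ completes the proof. ∎

## Appendix B: Proof of the lower bound in Theorem 4

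Put $k=L+1$, and consider a classifier with error $\delta\le1/2$ on $|S|\ge\xi$. Average its probability of outputting $+1$ over the reflections $x_i\mapsto-x_i$ and over permutations of the features. We obtain a symmetric polynomial $p:[-1,1]^d\to[0,1]$ in $u_i=\cos x_i$, of degree less than $k$ in each variable. It satisfies $p\le\delta$ when $\sum_iu_i\le-\xi$, and $p\ge1/2$ when $\sum_iu_i\ge\xi$.

We use a standard fact about divided differences. For integers $z_0<\dots<z_a$,

$$|q[z_0,\dots,z_a]|\le\max|\nabla^aq|/a!,\tag{B1}$$

where the maximum is over differences supported in $[z_0,z_a]$. For consecutive integers this is immediate. Otherwise, insert a missing integer. The recurrence for divided differences writes the left-hand divided difference as a convex combination of two with smaller span, and the claim follows by induction.

**Lemma 8** (Extrapolation). *Let $a\ge1$ be an integer and let $q$ be defined on $\tau\{-2a,\dots,a\}$. Suppose $0\le q(y)\le\delta$ for $y\le-a\tau$, that $q(a\tau)\ge1/2$, and that $|\nabla_\tau^aq|\le32^{-a}$. Then $\delta\ge27^{-a}/4$.*

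*Proof.* Rescale to $\tau=1$. Newton interpolation at $-2a,\dots,-a-1$, together with (B1), gives

$$\frac12\le\sum_{j<a}\binom{3a}j|\nabla^jq(-2a)|+\binom{3a}a32^{-a}\le\delta\sum_j\binom{3a}j2^j+\frac14=27^a\delta+\frac14.\qquad∎$$

The next lemma turns the degree bound in each feature into smoothness in the score.

**Lemma 9** (Flat profile). *For each integer $1\le n\le d/8$ there is a function $Q$ on the integers $|s|\le kd/8$ with two properties. Each $Q(s)$ is an average of values of $p$ on $\sum_iu_i=s/k$, and, wherever the difference is defined,*

$$|\nabla^{kn}Q|\le(2^{k+4}kn/d)^n.$$

*Proof.* Let $\boldsymbol N=(N_1,\dots,N_k)$ consist of nonnegative integers with $|\boldsymbol N|=\sum_jN_j\le d/4$. Define $F(s,\boldsymbol N)$ as the value of $p$ on the following input:

- for each $j$, exactly $N_j$ coordinates are assigned the value $j/k$;
- another $\lfloor d/2\rfloor$ coordinates share the value that makes the total equal to $s/k$;
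- all remaining coordinates are zero.

The shared value lies in $[-1,1]$, because $d\ge8$ gives $d/8+d/4\le\lfloor d/2\rfloor$.

Let $T$ shift $s$ by one, let $U_j$ shift $N_j$ by one, and put $U_0=1$. Changing one of the zero coordinates to $j/k$ leaves the shared value unchanged and turns $F$ into $T^jU_jF$. The $k$-th difference of $p$ in that coordinate vanishes, so

$$\sum_{j=0}^k(-1)^{k-j}\binom kjT^jU_jF=0.$$

Equivalently,

$$\nabla^kF=\Lambda F,\qquad\Lambda=\sum_{j=1}^k(-1)^{k-j}\binom kjT^j(1-U_j).$$

The shifts commute. Since $n\le d/8$, we may iterate and obtain $\nabla^{kn}F=\Lambda^nF$ for $|\boldsymbol N|\le d/8$.

Put $M=\lceil d/(8kn)\rceil$, and define

$$\mathcal A=\prod_{j=1}^k\frac1M\sum_{l=0}^{M-1}U_j^l,\qquad Q(s)=(\mathcal A^nF)(s,\boldsymbol0).$$

This average involves only $|\boldsymbol N|\le kn(M-1)<d/8$. By telescoping, the coefficients of $\mathcal A(1-U_j)$ have absolute sum $2/M$. Those of $\mathcal A\Lambda$ therefore have absolute sum at most $2^{k+1}/M$. Since $|F|\le1$,

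$$|\nabla^{kn}Q(s)|=|((\mathcal A\Lambda)^nF)(s,\boldsymbol0)|\le(2^{k+1}/M)^n.\qquad∎$$

To keep the constants independent of $L$, we also need a discrete inequality of Landau–Kolmogorov type.

**Lemma 10** (Intermediate differences). *Let $m\ge2$ be an integer. Suppose $|Q|\le1$ and $|\nabla^{2k}Q|\le m^{-2k}$ on an interval of integers. Then $|\nabla^aQ|\le(4/m)^a$ for all even $a\le2k$, at distance at least $2k^2m$ from the ends of the interval.*

*Proof.* Write $Df(s)=f(s+1)-2f(s)+f(s-1)$. We first show that, for integers $b\ge1$ and with maxima taken over $[-bm,bm]$,

$$m^2|Df(0)|\le14\max|f|+m^{2b}\max|\nabla^{2b}f|.\tag{B2}$$

The case $b=1$ is trivial. Otherwise, put $\varphi(t^2)=(f(t)+f(-t)-2f(0))/t^2$, so that $Df(0)=\varphi(1)$. Interpolate $\varphi$ at the nodes $(lm)^2$, $1\le l<b$. The $j$-th Lagrange weight at the point $1$ has absolute value at most

$$\prod_{l\ne j}\frac{l^2}{|l^2-j^2|}=\frac{2\,(b-1)!^2}{(b-1-j)!\,(b-1+j)!}\le2.$$

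Since $|\varphi(j^2m^2)|\le4\max|f|/(jm)^2$, the interpolant at $1$ is at most $8(\pi^2/6)\max|f|/m^2$ in absolute value. The interpolation error is

$$2f[0,\pm1,\pm m,\dots,\pm(b-1)m]\prod_{l=1}^{b-1}(1-l^2m^2).$$

By (B1), its absolute value is at most $m^{2b-2}\max|\nabla^{2b}f|$. This proves (B2).

Now apply (B2) to translates of $f=m^{2j}D^jQ$, with $b=k-j$ and $j=0,\dots,k-1$. A bound $M_j$ on $m^{2j}|D^jQ|$ yields the bound $M_{j+1}=14M_j+1$, on an interval shortened by at most $km$ at each end. Starting from $M_0=1$, we get $M_j\le16^j$. ∎

*Proof of the lower bound.* Put $\rho=(\xi/d)^{1/L}$, so that $\Gamma=L\xi\rho=Ld\rho^k$. The optimal error does not increase with $\xi$, and $\Gamma\ge1/4$ at $\xi=d/2$. By increasing $\xi$ if necessary, we may assume $\Gamma\ge1/4$. Let $\rho_0$ be a small absolute constant, fixed below.

**Case $\rho\ge\rho_0$.** The function $q(y)=p(\sin y,\dots,\sin y)$ is a trigonometric polynomial of degree at most $Ld$ with values in $[0,1]$. For $\tau=1/(32Ld)$, Bernstein's inequality gives $|\nabla_\tau^aq|\le32^{-a}$ for every $a$. Take

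$$a=\lceil\arcsin(\xi/d)/\tau\rceil\le1+34L\xi\le1+34\Gamma/\rho_0.$$

Since $\xi\le d/2$, we have $2a\tau<\pi/2$. Lemma 8 therefore applies and gives the claim.

**Case $\rho<\rho_0$.** Put $\kappa=2^{-26}$ and require $\rho_0\le\kappa$. Let $\tau=\lfloor\kappa/\rho\rfloor\ge\kappa/(2\rho)$ and $m=128\tau$. Let $a_0$ be the least even integer that is at least $k\xi/\tau$. Then

$$a_0\le2+4\Gamma/\kappa\le5\Gamma/\kappa.$$

If $a_0\le2k$, set $a=a_0$ and $n=2$. Otherwise, set $n=\lceil a_0/k\rceil$ and $a=kn$. In both cases, $a\tau\ge k\xi$ and $a,n\le10\Gamma/\kappa$.

The assumption $\Gamma\ge1/4$ gives $1/\rho\le4Ld\rho^L$. Thus $n$, $a\tau$ and $k^2m$ are all $O(k^3\rho^Ld)$, with absolute constants. As $\rho\to0$, the quantity $(L+1)^3\rho^L$ tends to zero uniformly in $L$. We can therefore fix $\rho_0$ so that

$$n\le d/8,\qquad2a\tau+2k^2m\le kd/8.$$

Take $Q$ from Lemma 9. Our choices give

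$$\frac{2^{k+4}kn}d\,m^k\le\frac{160k^2(256\kappa)^k}\kappa\le1,$$

so $|\nabla^{kn}Q|\le m^{-kn}$. It follows that $|\nabla^aQ|\le(4/m)^a$ on $[-2a\tau,a\tau]$. This is immediate if $a=kn$, and follows from Lemma 10 otherwise.

A difference $\nabla_\tau^aQ$ is a sum of $\tau^a$ values of $\nabla^aQ$. Hence $|\nabla_\tau^aQ|\le(4\tau/m)^a=32^{-a}$. Because $a\tau\ge k\xi$, the other hypotheses of Lemma 8 hold as well, and

$$\delta\ge\tfrac14\,27^{-10\Gamma/\kappa}.\qquad∎$$

## Appendix C: Proof of Theorem 6

Put $\gamma=\cos(\pi/(\Delta+2))$. We compare the variance that one feature explains with the second moment that is lost by averaging over it.

**One feature.** Let $G=\sum_jjP_j$ be the spectral decomposition of its generator. For a unit vector $\psi$ and a Hermitian operator $M$, put

$$\phi=e^{ixG}\psi,\qquad\bar M=\sum_jP_jMP_j,\qquad a_j=\|P_j\psi\|,\qquad c_{jl}=\langle\psi|P_jMP_l|\psi\rangle.$$

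We omit indices with $a_j=0$. Cauchy–Schwarz and the inequality of the means give

$$\mathbb E_x\|M\phi\|^2-\|\bar M\psi\|^2=\sum_{j\ne l}\|P_jMP_l\psi\|^2\ge\sum_{j\ne l}\frac{|c_{jl}|^2}{a_j^2}\ge2\sum_{j<l}\frac{|c_{jl}|^2}{a_ja_l}.$$

On the other hand,

$$\operatorname{Var}_x\langle\phi|M|\phi\rangle=2\sum_{n\ge1}\Big|\sum_jc_{j,j+n}\Big|^2\le2\sum_{n\ge1}\Big(\sum_ja_ja_{j+n}\Big)\sum_j\frac{|c_{j,j+n}|^2}{a_ja_{j+n}}.$$

For each $n$, the pairs $(j,j+n)$ form disjoint paths with at most $\Delta+1$ vertices. The adjacency matrix of these paths has norm at most $2\gamma$, so $\sum_ja_ja_{j+n}\le\gamma$. Consequently,

$$\operatorname{Var}_x\langle\phi|M|\phi\rangle\le\gamma\big(\mathbb E_x\|M\phi\|^2-\|\bar M\psi\|^2\big).\tag{C1}$$

**All features.** Number the features in the order of their uploads. Let $\psi_i$ and $\phi_i$ be the states just before and just after upload $i$. Fix a label $y$. Let $M_i$ be its projector, evolved backwards to just after upload $i$ and averaged over $x_{i+1},\dots,x_d$. Then

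$$\langle\phi_i|M_i|\phi_i\rangle=\mathbb E[p_y\mid x_1,\dots,x_i],\qquad\|\bar M_i\psi_i\|=\|M_{i-1}\phi_{i-1}\|\quad(i\ge2).$$

The first identity defines a martingale, whose increments are orthogonal. Summing (C1) over $i$ and using the second identity to telescope gives

$$\operatorname{Var}p_y\le\gamma\big(\mathbb E\|M_d\phi_d\|^2-\|\bar M_1\psi_1\|^2\big)\le\gamma(\bar p_y-\bar p_y^2).$$

Summing over labels yields

$$\mathbb E\Big[1-\sum_yp_y^2\Big]\ge(1-\gamma)\Big(1-\sum_y\bar p_y^2\Big).$$

Finally, $1-\sum_yp_y^2\le2(1-\max_yp_y)$ and $(1-\gamma)/2=\sin^2(\pi/(2\Delta+4))$. ∎

## Appendix D: Proof of Theorem 7

**Part 1.** Apply Theorem 5 with $n=1$ and $\lambda=d^{-1/k}/\|g\|_\infty$. The error on an input is at most $\min\{1,O(d^{2/k}/S^2)\}$. By the Berry–Esseen theorem, $\mathbb P[|S|\le t]=O(t/\sqrt d)$ for $t\ge1$. Summing over dyadic ranges of $|S|$ above $d^{1/k}$ gives $e_d=O(d^{1/k-1/2})$.

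**Part 2.** Let $P^\perp$ be the orthogonal projection in $L^2$ of the circle that removes the frequencies $0,\dots,L$. Define

$$\sigma=\inf_\phi\|P^\perp g\phi\|_{L^2}^2,$$

where $\phi$ ranges over vector polynomials with frequencies in $\{0,\dots,L\}$ and $\|\phi(x)\|=1$ for all $x$. The $L+1$ coefficients of $\phi$ can be taken in $\mathbb C^{L+1}$, so the infimum is attained by compactness.

Suppose $\sigma=0$. For a minimizer $\phi$, the function $g\phi$ also has frequencies in $\{0,\dots,L\}$. Then $g=\langle\phi|g\phi\rangle$ is almost everywhere a real trigonometric polynomial, say of exact degree $r$. Multiplication by $g$ raises the highest frequency of $\phi$ by $r$ and lowers the lowest by $r$. This forces $2r\le L$, which is excluded. Hence $\sigma>0$.

Now take an $L$-layer classifier with state $\psi$, a $\pm1$-valued observable $O$ and error probability $e$. All norms and inner products below are in $L^2$ over the torus. Put

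$$g_i=g(x_i)/\sqrt d,\qquad Y=\sum_ig_i,\qquad Y_i=Y-g_i,$$

and break ties in $\operatorname{sign}Y$ in any fixed way. Then $\|(O-\operatorname{sign}Y)\psi\|=2\sqrt e$.

Let $P_i^\perp$ act on the variable $x_i$, and define

$$\zeta_i=P_i^\perp g_i\psi,\qquad\zeta=\sum_i\zeta_i.$$

The vector $\zeta_i$ has only frequencies outside $\{0,\dots,L\}$ in $x_i$, and only frequencies inside this set in the other variables. The $\zeta_i$ are therefore mutually orthogonal, and all are orthogonal to $O\psi$. In particular, $\|\zeta\|^2\le\sum_i\mathbb E g_i^2=1$. For any bounded function $F$, this gives

$$|\langle\zeta|F(Y)\psi\rangle|=|\langle\zeta|(F(Y)-O)\psi\rangle|\le\|F(Y)-\operatorname{sign}Y\|+2\sqrt e.\tag{D1}$$

Choose $F(y)=\tanh(y/\tau)$ for a fixed $\tau>0$, and expand

$$F(Y)=F(Y_i)+g_iF'(Y_i)+O(1/d)$$

uniformly on the torus. We bound the contribution of each term to $\langle\zeta_i|F(Y)\psi\rangle$.

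- The first term contributes zero, because $Y_i$ does not depend on $x_i$.
- The second contributes $\langle\zeta_i|F'(Y_i)\zeta_i\rangle\ge(\sigma/d)\,\mathbb EF'(Y_i)$. Here we use $F'\ge0$ and apply the definition of $\sigma$ for each fixed value of the other features.
- The remainder contributes $O(d^{-3/2})$, uniformly over classifiers.

Sum over $i$, insert the result into (D1), and apply the central limit theorem. For a standard Gaussian $Z$,

$$\sigma\,\mathbb EF'(Z)\le\|F(Z)-\operatorname{sign}Z\|+2\liminf_{d\to\infty}\sqrt{e_d}.$$

As $\tau\to0$, the norm on the right tends to zero and $\mathbb EF'(Z)\to\sqrt{2/\pi}$. Therefore

$$\liminf_{d\to\infty}e_d\ge\frac{\sigma^2}{2\pi}>0.\qquad∎$$
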